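\documentclass[11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,mathrsfs,bm}
\usepackage{hyperref}

\def\G{\mathcal{G}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\I{\mathcal{I}}
\def\Ran{\mathscr{R}}
\def\vs{\vspace{0.2cm}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{A short proof of fading memory in the Mori-Zwanzig
formulation of deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Venturi and Li showed that suitable additive noise makes the Mori-Zwanzig
(MZ) memory of a deep neural network decay exponentially with depth,
whatever the weights. Their theorem rests on an explicit $L^2$ bound for
one layer of the orthogonal dynamics. We prove this bound, with the same
constant, by expanding one square and applying the Cauchy-Schwarz
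inequality once. The key fact is that all transition densities of a layer
lie at the same distance from the uniform density. The proof uses neither
a kernel nor a basis for the MZ projection, and so it covers every
orthogonal projection that preserves constants. A variant of the argument
gives the best bound that holds for all such projections and all layer
maps.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A deep neural network can be read as a dynamical system in which the layer
index plays the role of time \cite{E2017}. Model reduction methods for
dynamical systems thereby become available in deep learning. One such
method is the Mori-Zwanzig (MZ) formalism \cite{Mori,Zwanzig,Darve}, which
trades unresolved variables for a memory of the resolved ones. The
reduction is useful when this memory can be controlled, a problem studied
in continuous time in, e.g., \cite{ZDV,ZV}.

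Venturi and Li \cite{VL} applied the MZ formalism to networks with noisy
layers. Their main result is a bound on one layer of the orthogonal
dynamics that involves only the noise and the input domain
\cite[Theorem 3]{VL}, together with the exponential decay of the memory
operator that it implies \cite[Lemma 4 and Theorem 6]{VL}. They obtain the
bound by computing the Hilbert-Schmidt norm of a projected integral kernel
in an orthonormal basis. We know of no other proof in the literature.

The purpose of this paper is to remove that computation. The complementary
MZ projection annihilates constants, so we may subtract the uniform
density from the transition density before projecting. The squared norm of
the difference is the same for all inputs and all weights, and it is
exactly the noise-dependent factor in the bound of Venturi and Li.

Subtracting a rank-one kernel from a Markov kernel is a classical idea. It
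belongs to the theory of ergodicity coefficients of Markov, Doeblin and
Dobrushin \cite{Dobrushin,IpsenSelee}, and for stochastic matrices it is
known as deflation (see \cite[Definition 20 and Lemma 21]{DePasquale} and
the references there). The closest estimate we know on general state
spaces is due to Esposito and Mondelli \cite[Theorem 3.1]{EM}. They bound
a Markov operator on mean-zero functions by nested norms of its density,
taken relative to the output distribution and centered. For a neural
network that distribution depends on the weights. Our contribution is to
observe that centering at the uniform density gives the theorem of Venturi
and Li at once. No result from any of these papers is used in our proofs.

The plan of the paper is the following. Sections \ref{sec:model} and
\ref{sec:operators} recall the network model and the operators of
\cite{VL}. Section \ref{sec:analysis} contains the complete proof of the
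one-layer bound and of the fading memory property. Section
\ref{sec:sharp}, which is not needed for that proof, examines how far the
bound can be improved. Section \ref{sec:summary} concludes.

\section{Neural networks with additive random noise}
\label{sec:model}

Following \cite{VL}, we study the network with $L$ layers of $N$ neurons
\begin{equation}
\bm X_{n+1}=\bm F_n(\bm X_n,\bm w_n)+\bm \xi_n,\qquad n=0,\ldots,L-1.
\label{model}
\end{equation}
The input $\bm X_0$ lies in a compact set $\Omega_0\subset\mathbb{R}^d$.
For given weights $\bm w_n$, the layer map $\bm F_n(\cdot,\bm w_n)$ is any
measurable function with values in $[-1,1]^N$, e.g., a $\tanh$ layer. The
noise vectors $\bm\xi_n$ are independent of each other and of the input.
Each $\bm\xi_n$ has a bounded range $\Ran(\bm\xi_n)$ and a
square-integrable probability density function (PDF) $\rho_n$, which
vanishes outside $\Ran(\bm\xi_n)$. We abbreviate
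$\|\rho_n\|=\|\rho_n\|_{L^2(\Ran(\bm\xi_n))}$.

Let $\Ran(\bm X_n)$ be the range of $\bm X_n$, i.e., the set of states
that layer $n$ can reach, and put
\begin{equation}
\Omega_{n+1}=[-1,1]^N+\Ran(\bm\xi_n).
\end{equation}
The sets $\Omega_n$ are bounded, they do not depend on the weights, and
$\Ran(\bm X_n)\subseteq\Omega_n$ for $n=0,\ldots,L$. We write $\lambda$
for Lebesgue measure\footnote{As in \cite{VL}, all these sets are
understood to be measurable and of positive measure. All $L^2$ spaces are
real and taken with respect to $\lambda$.}. Given $\bm X_n=\bm x$, the
next state has PDF
\begin{equation}
p_{\bm x}(\bm y)=\rho_n\left(\bm y-\bm F_n(\bm x,\bm w_n)\right),
\end{equation}
where we omit the layer index on the left. This is a translate of $\rho_n$
that vanishes outside $\Omega_{n+1}$. Therefore
\begin{equation}
\int_{\Omega_{n+1}}p_{\bm x}(\bm y)\,d\bm y=1,\qquad
\int_{\Omega_{n+1}}p_{\bm x}(\bm y)^2\,d\bm y=\|\rho_n\|^2.
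\label{moments}
\end{equation}

\section{Composition, projection and memory operators}
\label{sec:operators}

Conditional expectations travel from the output to the input, so the
operators of \cite{VL} are indexed by $m=L-n$. For $m=1,\ldots,L$, the
{\em composition operator}
$\G(m,m-1):L^2(\Ran(\bm X_{n+1}))\to L^2(\Ran(\bm X_n))$ is
\begin{equation}
\left(\G(m,m-1)v\right)(\bm x)
=\int_{\Ran(\bm X_{n+1})}p_{\bm x}(\bm y)v(\bm y)\,d\bm y
=\langle p_{\bm x},v\rangle.
\label{G}
\end{equation}
Here and below, $\langle\cdot,\cdot\rangle$ is the inner product of
$L^2(\Omega_{n+1})$, and $v$ is extended by zero to $\Omega_{n+1}$. The
function \eqref{G} is bounded by $\|\rho_n\|\|v\|$ on a set of finite
measure, so it is indeed square-integrable.

For $m=0,\ldots,L$, let $\P_m$ be an orthogonal projection on
$L^2(\Ran(\bm X_{L-m}))$ with $\P_m1=1$, and let $\Q_m=\I-\P_m$. Then
\begin{equation}
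\Q_m1=0,\qquad \|\Q_m\|\leq 1.
\label{Q}
\end{equation}
The projection in the theorem of Venturi and Li is the integral operator
with kernel
\begin{equation}
K_{L-m}(\bm x,\bm y)=\frac{1}{\lambda(\Ran(\bm X_{L-m}))}
+\sum_{i=1}^M\eta_i^m(\bm x)\eta_i^m(\bm y),
\label{Mori}
\end{equation}
where the $\eta_i^m$ are orthonormal and have mean zero. This is the
orthogonal projection onto the span of $\{1,\eta_1^m,\ldots,\eta_M^m\}$,
and hence a special case of ours.

The {\em memory operator} is defined for $0\leq m<k\leq L$ by
\begin{equation}
\Phi_\G(k,m)=\Q_k\G(k,k-1)\cdots\Q_{m+1}\G(m+1,m),\qquad \Phi_\G(k,k)=\I.
\label{Phi}
\end{equation}
To see its role, let
$q_k(\bm x)=\mathbb{E}[q_0(\bm X_L)|\bm X_{L-k}=\bm x]$ for a given output
function $q_0$, so that $q_k=\G(k,k-1)q_{k-1}$. Repeated use of
$\Q_kq_k=\Q_k\G(k,k-1)(\P_{k-1}q_{k-1}+\Q_{k-1}q_{k-1})$ gives the MZ
equation
\begin{equation}
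q_{k+1}=\G(k+1,k)\Big[\P_kq_k+\Phi_\G(k,0)\Q_0q_0
+\sum_{m=0}^{k-1}\Phi_\G(k,m)\P_mq_m\Big].
\end{equation}
Thus $\Phi_\G(k,m)$ carries the resolved part of $q_m$ across $k-m$
layers.

\section{Analysis of the MZ memory operator}
\label{sec:analysis}

\subsection{The one-layer bound}

We begin with a single factor of \eqref{Phi}. For the projection
\eqref{Mori}, the next statement is \cite[Theorem 3]{VL}.

\begin{theorem}
\label{thm:main}
Let $1\leq m\leq L$ and $n=L-m$, and let $\P_m$ be any orthogonal
projection with $\P_m1=1$. Then, for every choice of weights in
\eqref{model},
\begin{equation}
\left\|\Q_m\G(m,m-1)\right\|^2\leq
\lambda(\Omega_n)\left(\|\rho_n\|^2-\frac{1}{\lambda(\Omega_{n+1})}\right).
\label{bound}
\end{equation}
\end{theorem}

\begin{proof}
Let $c=1/\lambda(\Omega_{n+1})$ be the uniform density on $\Omega_{n+1}$.
By \eqref{moments}, for every $\bm x\in\Ran(\bm X_n)$,
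\begin{equation}
\|p_{\bm x}-c\|^2_{L^2(\Omega_{n+1})}
=\|\rho_n\|^2-2c+c^2\lambda(\Omega_{n+1})=\|\rho_n\|^2-c.
\label{sphere}
\end{equation}
Let $\|v\|=1$. Subtracting the constant $\langle c,v\rangle$ from the
function \eqref{G} does not change its image under $\Q_m$. Hence
\eqref{Q}, the Cauchy-Schwarz inequality and \eqref{sphere} give
\begin{equation}
\left\|\Q_m\G(m,m-1)v\right\|^2
\leq\int_{\Ran(\bm X_n)}\langle p_{\bm x}-c,v\rangle^2\,d\bm x
\leq\lambda(\Omega_n)\left(\|\rho_n\|^2-c\right),
\label{CS}
\end{equation}
because $\Ran(\bm X_n)\subseteq\Omega_n$.
\end{proof}

\noindent
{\bf Remark:} It is instructive to see which steps of the original proof
have disappeared. In \cite{VL} the squared Hilbert-Schmidt norm of
$\Q_m\G(m,m-1)$ is split into three multiple integrals, and two of them
are evaluated by inserting the expansion \eqref{Mori}. The terms
containing the $\eta_i^m$ are then discarded. In effect this centers
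$p_{\bm x}$ at its average over $\bm x\in\Ran(\bm X_n)$. That average
depends on the weights, so a further argument is needed to bound its norm
from below. The constant $c$ is known in advance, and the identity
\eqref{sphere} replaces all of these steps.

\subsection{Fading of the memory with depth}

The decay of the memory now follows by multiplying norms. For the
projection \eqref{Mori}, the next statement contains
\cite[Lemma 4 and Theorem 6]{VL}.

\begin{theorem}
\label{thm:fading}
Let $\kappa\geq0$, and let the $\P_m$ be orthogonal projections with
$\P_m1=1$. If
\begin{equation}
\|\rho_n\|^2\leq\frac{\kappa}{\lambda(\Omega_n)}
+\frac{1}{\lambda(\Omega_{n+1})}
\label{noise}
\end{equation}
holds for $n=L-m$, then $\|\Q_m\G(m,m-1)\|^2\leq\kappa$. If it holds for
all $n=0,\ldots,L-1$, then for all weights and all $0\leq m<k\leq L$,
\begin{equation}
\|\Phi_\G(k,m)\|^2\leq\kappa\,\|\Phi_\G(k,m+1)\|^2
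\qquad\text{and}\qquad
\|\Phi_\G(k,m)\|^2\leq\kappa^{k-m}.
\label{fading}
\end{equation}
In particular $\|\Phi_\G(k,0)\|^2\leq\kappa^k$, which is exponentially
small in $k$ when $\kappa<1$.
\end{theorem}

\begin{proof}
Condition \eqref{noise} says that the right side of \eqref{bound} is at
most $\kappa$. The factorization
$\Phi_\G(k,m)=\Phi_\G(k,m+1)\Q_{m+1}\G(m+1,m)$ then gives the first
inequality in \eqref{fading}. Applying it $k-m$ times and using
$\Phi_\G(k,k)=\I$ gives the second.
\end{proof}

\section{Sharpness of the one-layer bound}
\label{sec:sharp}

\subsection{The optimal constant}

For $\bm a\in[-1,1]^N$ write $\rho_n^{\bm a}=\rho_n(\cdot-\bm a)$. The
calculation \eqref{sphere} shows that all these translates lie on a sphere
of radius $(\|\rho_n\|^2-c)^{1/2}$ in $L^2(\Omega_{n+1})$. The optimal
bound is obtained by replacing this radius with half of
\begin{equation}
D_n=\max_{\bm a,\bm a'\in[-1,1]^N}
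\big\|\rho_n^{\bm a}-\rho_n^{\bm a'}\big\|_{L^2(\Omega_{n+1})},
\label{D}
\end{equation}
an $L^2$ counterpart of Dobrushin's coefficient\footnote{The maximum
exists because translation is continuous in $L^2$. It is positive because
a PDF cannot be periodic.} \cite{Dobrushin}. The midpoint argument used
below is the usual proof of Popoviciu's variance inequality
\cite{Popoviciu}.

\begin{proposition}
\label{prop:sharp}
In the setting of Theorem \ref{thm:main},
\begin{equation}
\left\|\Q_m\G(m,m-1)\right\|^2
\leq\lambda(\Ran(\bm X_n))\frac{D_n^2}{4}
\leq\lambda(\Omega_n)\left(\|\rho_n\|^2-\frac{1}{\lambda(\Omega_{n+1})}\right).
\label{optimal}
\end{equation}
If $\P_m$ is the projection onto the constants, then for each $\rho_n$
there is a measurable layer map $\bm F_n$ for which the first inequality
is an equality.
\end{proposition}

\begin{proof}
Let $\|v\|=1$. By the Cauchy-Schwarz inequality, any two values of the
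function \eqref{G} differ by at most $D_n$. The function therefore stays
within $D_n/2$ of the midpoint of its infimum and supremum. Subtracting
this constant and using \eqref{Q} proves the first inequality. The second
holds because two points on a sphere are at most two radii apart, and
$\Ran(\bm X_n)\subseteq\Omega_n$.

For the last claim, let $\bm a,\bm a'$ attain the maximum in \eqref{D}.
Cut $\Ran(\bm X_n)$ by a hyperplane into two parts of equal measure, and
let $\bm F_n$ equal $\bm a$ on one part and $\bm a'$ on the other. The
function $v=(\rho_n^{\bm a}-\rho_n^{\bm a'})/D_n$ has norm one and
vanishes outside $\Ran(\bm X_{n+1})=\{\bm a,\bm a'\}+\Ran(\bm\xi_n)$. Its
image $\G(m,m-1)v$ is constant on each part, and the two values differ by
$\langle\rho_n^{\bm a}-\rho_n^{\bm a'},v\rangle=D_n$. Since $\Q_m$
subtracts the mean, $|\Q_m\G(m,m-1)v|=D_n/2$ on all of $\Ran(\bm X_n)$.
\end{proof}

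\subsection{Uniform random noise}

Let $\bm\xi_n$ be uniform on $[-b,b]^N$, and write $t_+=\max\{t,0\}$. Then
$\|\rho_n\|^2=(2b)^{-N}$, $\lambda(\Omega_{n+1})=(2+2b)^N$, and
\begin{equation}
\langle\rho_n^{\bm a},\rho_n^{\bm a'}\rangle
=\frac{1}{(2b)^{2N}}\prod_{i=1}^N\left(2b-|a_i-a_i'|\right)_+ .
\end{equation}
This inner product is smallest at opposite corners of $[-1,1]^N$. The two
noise-dependent factors in \eqref{optimal} are therefore
\begin{equation}
\frac{D_n^2}{4}=\frac{1-(1-1/b)_+^N}{2(2b)^N},\qquad
\|\rho_n\|^2-\frac{1}{\lambda(\Omega_{n+1})}
=\frac{1-(1+1/b)^{-N}}{(2b)^N}.
\end{equation}
Their ratio tends to $1/2$ as $N\to\infty$ with $b$ fixed, and it equals
one when $N=b=1$. In the latter case a single $\tanh$ neuron comes
arbitrarily close to the bound \eqref{bound}.

\vs
\noindent
{\em An example:} Take $d=N=L=1$, $\Ran(X_0)=\Omega_0=[-1,1]$, and
$X_1=\tanh(wX_0)+\xi_0$, with $w>0$ and $\xi_0$ uniform on $[-1,1]$. Let
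$\P_1$ be the projection onto the constants. Here $\Omega_1=[-2,2]$, and
the right side of \eqref{bound} is $2(1/2-1/4)=1/2$. The function
$v(y)=\operatorname{sign}(y)/2$ has norm at most one in $L^2(\Ran(X_1))$,
and $(\G(1,0)v)(x)=\tanh(wx)/2$ has mean zero. Hence
\begin{equation}
\|\Q_1\G(1,0)\|^2\geq\frac14\int_{-1}^1\tanh^2(wx)\,dx
=\frac12\left(1-\frac{\tanh w}{w}\right),
\end{equation}
which tends to $1/2$ as $w\to\infty$. So the right side of \eqref{bound}
cannot be multiplied by any universal factor smaller than one.

\section{Summary}
\label{sec:summary}

We derived the one-layer bound of Venturi and Li, and with it the
exponential decay of the MZ memory, from the identity \eqref{sphere} and
the estimate \eqref{CS}. The constants and the assumptions on the network
are those of \cite{VL}. The projection enters only through \eqref{Q}, so
the results also hold for orthogonal projections of infinite rank, such as
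conditional expectations with respect to the uniform measure. We also
showed that the worst case over all measurable layer maps and all
orthogonal projections that preserve constants is determined exactly by
the diameter \eqref{D} of the set of translated noise densities.

\end{document}
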